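\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Asymptotically Optimal Private Inner Product Retrieval When Samples Far Outnumber Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private inner product retrieval, one dataset of $K$ independent uniform files of length $L$ is replicated on $N$ servers, and a user wants $P$ of the pairwise inner products without revealing which. The problem was introduced for fixed $K$ and growing $L$, where the inner products become independent. We study the opposite regime $1\ll L\ll K$, where the Gram matrix has low rank and the inner products are strongly dependent.

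Fix the finite field, the number $N$, and the number $T<N$ of colluding servers. We prove that, as $L$, $K/L$ and $P$ grow, the optimal download is
\[
(1+o(1))\min\Big\{KL,\ \frac{N}{N-T}\,P\Big\}
\]
symbols. Thus no scheme, linear or not, improves asymptotically on the better of two simple ones: download the dataset, or ignore the dependence. The standard converse for dependent messages falls short of this value, by a factor of at least $4/3$ for two servers and $P=KL/2$. For fields of unrestricted size we prove the formula when $NP/(N-T)\le KL/2$. For files uniform on a real cube we prove it, in units of $b$ bits, when the precision $b$ grows with $2^b=o(\sqrt L)$. The converse uses list decoding to show that the user's information about unrequested inner products is accounted for by what it has learned about individual files.
\end{abstract}

\section{Introduction}

A learner that trains on remotely stored data can reveal its algorithm through the data it requests. Mousavi, Maddah-Ali and Mirmohseni~\cite{MMM} observed that several basic learning algorithms need mainly the inner products of the samples, and introduced \emph{private inner product retrieval}. They fixed the number $K$ of files and let their length $L$ grow. The inner products then tend to independent uniform symbols, and they bounded the capacity through multi-message private information retrieval.

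Many datasets have far more samples than features. Their roughly $K^2/2$ inner products are determined by only $KL$ symbols. Whether a private scheme can profit from this redundancy is a question about retrieving nonlinearly dependent messages, for which few capacity results are known.

Private information retrieval (PIR) was introduced in~\cite{CGKS}. Its capacity was found in~\cite{SJ}, and with colluding servers in~\cite{SJT}. The multi-message problem (MPIR) was solved in some cases and bounded in the others in~\cite{BU}. When one function is requested, linear dependence can be exploited completely: the capacity is that of PIR with the rank in place of the number of messages~\cite{SJC,MM}. The same holds for monomials over suitable large fields~\cite{YLR}. For several linear functions, \cite{Gholami} determines the capacity within a factor of two. For arbitrary dependence, the standard converse is the chain bound of~\cite{CWJ}, which is also used in~\cite{OLRK,IH}. Obead et al.~\cite{OLRK} attain it when a single nonlinear function is added to the files, and leave open whether it can be attained in general.

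In this paper we find the optimal download to first order when $1\ll L\ll K$, $P$ is large and the field is fixed. We use the model of~\cite{MMM}, in which each inner product is one symbol, and we also allow $T$ servers to collude. The answer is $\min\{KL,NP/(N-T)\}$ symbols. Below the threshold $P=(1-T/N)KL$, low rank gives no first-order gain. Above it, privacy costs as much as the whole dataset. For $P$ up to half the threshold we need no assumption on the field size. We also prove the formula for uniform real data at a precision that grows slowly with $L$.

The two optimal schemes are known, and our contribution is the converse. To our knowledge it is the first converse for inner products that exceeds the chain bound. It has three steps. First, we attach to the user's view a maximal set of files that the user nearly knows. Second, we show that inner products involving the other files are nearly unpredictable. Otherwise a few extra files would serve as a random linear code, and list decoding would enlarge the maximal set. Third, the set is described by only $K$ bits, so even given it, privacy makes the requested inner products look like unrequested ones to a server.

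Several tools come from elsewhere. The list decoding step adapts an argument of Zyablov and Pinsker~\cite{ZP}. The maximal set is similar in spirit to the density-restoring argument of~\cite{GLMWZ}. For large fields we use the inner product extractor~\cite{CG} and decorrelation by random conditioning~\cite{Montanari,RT}. Compression of Gram matrices without privacy is studied in~\cite{AK,MZ}.

Section~\ref{sec:mot} motivates the regime, and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:pre} recalls known results. The main results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}.

\section{Background and Motivation}\label{sec:mot}

Support vector machines, regression and principal component analysis can all be written in terms of the Gram matrix~\cite{MMM}. When $K$ is large, algorithms often use only a selection of its entries.

1. \emph{Pairwise losses}: Stochastic methods for a loss of the form $\sum_{i,j}f_{ij}(\ip{W_i}{W_j})$ evaluate it on a sample of pairs. The sample shows which records the learner considers comparable.

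2. \emph{Similarity graphs}: Graph-based clustering and semi-supervised learning evaluate similarities on a sparse set of candidate pairs. This set reflects the learner's hypothesis about the data.

If each sample takes part in $d$ pairs on average, then $P$ is about $dK/2$. For $d$ of order $L$, the request is a vanishing fraction of the Gram matrix, yet it is comparable in size to the whole dataset. This is where one would hope for a gain. For example, let $N=2$ and $P=KL/2$. Retrieving half of $KL$ independent messages costs $\frac34KL$ message lengths~\cite{BU}. We show that, for a fixed field and $1\ll L\ll K$, retrieving the same number of inner products costs $(1-o(1))KL$.

\section{Problem Statement}\label{sec:prob}

Logarithms are to base $2$, and $[1:K]=\{1,\dots,K\}$. The dataset is $W=(W_1,\dots,W_K)$, with independent files. We consider two models.
\begin{itemize}
\item In the \emph{field model}~\cite{MMM}, each file is uniform on $\F_q^L$. We put $b=\log q$.
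\item In the \emph{real model}, each file is uniform on $[-\frac12,\frac12)^L$, and a precision $b\in\mathbb N$ is given.
\end{itemize}
Each of $N$ servers stores $W$, and any $T$ of them may collude, where $1\le T<N$. The setting of~\cite{MMM} has $T=1$. Throughout,
\[
c=\frac{N}{N-T}.
\]

Let $\mathcal T=\{\{i,j\}:i,j\in[1:K]\}$. The user chooses $\mathcal P\subseteq\mathcal T$ with $|\mathcal P|=P$ and draws queries $Q_1,\dots,Q_N$ independently of $W$. Server $n$ returns $A_n$, an arbitrary function of $(Q_n,W)$. Queries and answers take finitely many values. Two conditions must hold.

{\bf (i) Correctness Condition:} From $\mathcal P$, the queries and the answers, the user recovers $\ip{W_i}{W_j}$ for every $\{i,j\}\in\mathcal P$. In the field model recovery is exact. In the real model each $\ip{W_i}{W_j}/\sqrt L$ is estimated with mean squared error at most $4^{-b}$.

{\bf (ii) Privacy Condition:} For every set $\mathcal C$ of $T$ servers, the distribution of $Q_{\mathcal C}=(Q_n)_{n\in\mathcal C}$ does not depend on $\mathcal P$.

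The download is $D=\sum_nH(A_n|Q_n)$, which by privacy does not depend on $\mathcal P$. Let $D^*$ be its infimum over all schemes. Our schemes have answers of fixed length, so all results also hold for the larger measure $\sum_nH(A_n)$ used in~\cite{MMM}. The rate there is the least entropy of a request divided by the download. Its numerator does not depend on the scheme, so finding the capacity amounts to finding the optimal download.

\section{Preliminary}\label{sec:pre}

Write $\mathcal X_{\mathcal P}$ for the inner products indexed by $\mathcal P$ in the field model. For $T=1$ and any requests $\mathcal P_1,\mathcal P_2,\dots$, the chain bound~\cite[Theorem 1]{CWJ} is
\begin{equation}\label{eq:chain}
D^*\ge\sum_{j\ge1}N^{-(j-1)}H(\mathcal X_{\mathcal P_j}\,|\,\mathcal X_{\mathcal P_1},\dots,\mathcal X_{\mathcal P_{j-1}}).
\end{equation}
Each entropy here is at most $P\log q$, and their sum is at most $KL\log q$. So if $KL/P$ is an integer, the right side is at most
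\begin{equation}\label{eq:chainmax}
\frac{N}{N-1}\big(1-N^{-KL/P}\big)P\log q .
\end{equation}

Our proofs use the following standard facts; see~\cite{CT} for the first three.
\begin{itemize}
\item \emph{Han's inequality.} For every $V$, some $\mathcal C$ of size $T$ satisfies $H(A_{\mathcal C}|V)\ge\frac TN H(A_{1:N}|V)$.
\item \emph{Pinsker's inequality.} Two distributions at divergence $\gamma$ bits have total variation distance at most $\sqrt\gamma$.
\item \emph{Types.} Sequences of length $\ell$ over $\Lambda$ letters have at most $\binom{\ell+\Lambda}{\Lambda}$ empirical distributions.
\item \emph{The Donsker--Varadhan inequality.} For $f\ge0$, $\E_\mu\log f\le D_{\rm KL}(\mu\|\nu)+\log\E_\nu f$.
\item \emph{Volumes.} A ball of radius $r\sqrt n$ in $\mathbb R^n$ has volume at most $(r\sqrt{2\pi e})^n\le(4.14r)^n$.
\item \emph{Ball's theorem}~\cite{Ball}. A central section of the unit cube of codimension $\ell$ has volume at most $2^{\ell/2}$. Parallel sections are no larger, by Brunn's theorem. Hence the orthogonal projection of a uniform point of the cube onto an $\ell$-dimensional subspace has density at most $2^{\ell/2}$.
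\end{itemize}

\section{Main Results}\label{sec:main}

Below, $C_0$ is an absolute constant. The bounds hold for all values of the parameters, and the lower bounds are informative when the error terms $\delta_i$ are small.

\begin{theorem}\label{th:field}
In the field model,
\[
(1-\delta_1)\min\{KL,\,cP\}\ \le\ \frac{D^*}{\log q}\ \le\ \min\{KL,\ cP+N\lceil\log_qN\rceil\},
\]
where $\delta_1=C_0\,(L/K+cq/L)^{1/4}$.
\end{theorem}

The next result removes the dependence on $q$ for requests up to half the threshold.

\begin{theorem}\label{th:allq}
In the field model,
\[
\frac{D^*}{\log q}\ \ge\ (1-\delta_2)\min\{KL/2,\ cP\},\qquad \delta_2=C_0\,(L/K+c/L)^{1/4}.
\]
\end{theorem}

\begin{theorem}\label{th:real}
In the real model,
\[
(1-\delta_3)\,b\min\{KL,\,cP\}\ \le\ D^*\ \le\ \min\big\{bKL,\ (cP+N)(b+\lceil\log(3bN)\rceil)\big\},
\]
where $\delta_3=C_0\big[(L/K+c\,2^b/\sqrt L)^{1/4}+b^{-1/2}\big]$.
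\end{theorem}

Theorem~\ref{th:field} also settles sparse requests at every ratio of $L$ to $K$.

\begin{corollary}\label{cor:sparse}
Fix $q$, $N$ and $T$. If $K,L,P\to\infty$ and $\min\{KL,P\}=o(K^2)$, then in the field model
\[
D^*=(1+o(1))\min\Big\{KL,\ \frac{N}{N-T}P\Big\}\log q .
\]
\end{corollary}

\begin{corollary}\label{cor:gap}
Let $N=2$, $T=1$, and $L,K/L\to\infty$. For fixed $q$ and $P=KL/2$, $D^*$ exceeds every bound of the form~\eqref{eq:chain} by a factor of at least $4/3-o(1)$. For arbitrary $q$ and $P=KL/4$, it does so by a factor of at least $16/15-o(1)$.
\end{corollary}

\begin{remark}
The gap does not arise merely because each message is one symbol. Suppose that half of $M$ independent symbols are requested from two servers. We adapt the scheme of~\cite{BU}. Give each index an independent uniform label in $[1:4]$. Server $n\in\{1,2\}$ returns the symbols labelled $n$. It also returns $M/8+M^{2/3}$ random linear combinations of a second set, consisting of the requested symbols labelled $n+2$ and the unrequested symbols labelled $3-n$. Each server sees the same distribution for every request. Decoding succeeds with probability $1-o(1)$, and the download is $(\frac34+o(1))M$. In contrast, the first claim of Corollary~\ref{cor:gap} survives a vanishing error probability, by Fano's inequality applied to the term $\Delta$ in Lemma~\ref{lem:priv}.
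\end{remark}

\begin{remark}
Three cases of the field problem are not settled here. The first has $P$ of order $K^2$ and $L$ at least of order $K$, and is tied to the open cases of MPIR. The second has $cP>KL/2$ and $q$ at least of order $L$. The third is the batch model of~\cite{CWJ,OLRK}, in which the same request is applied to arbitrarily many independent datasets. Our converse concerns one dataset, as in~\cite{MMM}.
\end{remark}

\section{Proof}\label{sec:proof}

We treat both models together, describing partial knowledge of a file by a \emph{cell}. In the field model the \emph{levels} are $0$ and $b$. The only cell of level $0$ is $\F_q^L$, and the cells of level $b$ are the points. In the real model the levels are $0,1,\dots,b$, and the cells of level $t$ are the cubes of side $2^{-t}$ that tile $[-\frac12,\frac12)^L$. In both models a cell of level $t$ has probability $2^{-tL}$.

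Let $\mathcal W$ be the set of the $2^{bL}$ centers of the cells of level $b$. Let $\hat W_u$ be the center of the cell containing $W_u$, so that $\hat W_u=W_u$ in the field model. For $w,x\in\mathcal W$ put
\[
z(w,x)=\begin{cases}\ip wx&\text{(field)},\\ \lfloor2^b\ip wx/\sqrt L\rfloor&\text{(real)},\end{cases}
\qquad X_{uv}=z(\hat W_u,\hat W_v).
\]
Let $\Lambda=q$ in the field model and $\Lambda=\lceil2^b\sqrt L\rceil$ in the real model. Define
\[
\eta=\begin{cases}
(L/K+c\Lambda/L)^{1/4}&\text{for Theorem~\ref{th:field}},\\
(L/K+c/L)^{1/4}&\text{for Theorem~\ref{th:allq}},\\
(L/K+c\Lambda/L)^{1/4}+8/\sqrt b&\text{for Theorem~\ref{th:real}}.
\end{cases}
\]
In the converse we may assume $\eta\le1/10$, since otherwise it is trivial for large $C_0$. Then $z$ takes at most $\Lambda$ values. Put
\[
m=\lceil L/\eta\rceil,\qquad \ell=\lfloor\eta^2L/50\rfloor,\qquad
g=\begin{cases}b&\text{(field)},\\ \lfloor\eta b/2\rfloor&\text{(real)}.\end{cases}
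\]
In all cases
\begin{equation}\label{eq:par}
L\ge\eta^{-4},\qquad L\le\eta^4K,\qquad m\le2\eta^3K,\qquad \ell\ge\eta^2L/100,\qquad g\ge\eta b/4 .
\end{equation}
Constants in $O(\cdot)$ are absolute.

A \emph{level vector} $\mathbf t=(t_1,\dots,t_K)$ assigns a level to each file. It may be random and depend on everything else. We write $\bar t=\frac1K\sum_ut_u$. We write $Z=Z(\mathbf t)$ for $\mathbf t$ together with, for each $u$, the cell of level $t_u$ containing $W_u$. In the field model, $Z$ is just a set of indices and the corresponding files.

Run a scheme on a random request $E=(e_1,\dots,e_P)$, where the $e_k$ are independent and uniform on $[1:K]^2$. If these give fewer than $P$ distinct unordered pairs, pad the request by a fixed rule. Write $Q=Q_{1:N}$, $A=A_{1:N}$, $X_E=(X_{e_1},\dots,X_{e_P})$, and
\[
U=(E,Q),\qquad Y=(U,A,X_E),\qquad \Delta=H(X_E|U,A).
\]
Thus $Y$ is the user's view. Given a level vector, let
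\[
h=\frac1{K^2}\sum_{u,v}H(X_{uv}|Y,Z)
\]
be the remaining uncertainty about a fresh random inner product. Our first lemma contains the only use of privacy.

\begin{lemma}\label{lem:priv}
For every random level vector,
\[
D\ge KL\,\E\bar t-H(Z|Y)+cPh-\varepsilon,
\]
where $\varepsilon=(1+c)\Delta+2cH(\mathbf t)+2\eta cP+c\sqrt{PH(\mathbf t)}\,\log(\Lambda/\eta)$.
\end{lemma}

\begin{proof}
We have $D\ge H(A|U)=H(Z|U)-H(Z|U,A)+H(A|U,Z)$. Since $U$ is independent of $W$, a value of $Z$ has probability at most $2^{-KL\bar t}$ given $U$. Hence $H(Z|U)\ge KL\,\E\bar t$. Also $H(Z|U,A)\le H(Z|Y)+\Delta$. Therefore
\begin{equation}\label{eq:a}
D\ge KL\,\E\bar t-H(Z|Y)-\Delta+H(A|U,Z).
\end{equation}
Choose $\mathcal C$ by Han's inequality, conditioned on $(U,Z)$. Then
\begin{equation}\label{eq:b}
\tfrac1cH(A|U,Z)\ge H(A|U,Z,A_{\mathcal C})\ge H(X_E|U,Z,A_{\mathcal C})-\Delta .
\end{equation}

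We next remove the queries of the other servers. Let $V=(Q_{\mathcal C},A_{\mathcal C},Z)$. The triple $(X_E,A_{\mathcal C},Z)$ is a function of $(W,E,Q_{\mathcal C},\mathbf t)$, so
\[
I(X_E;Q|E,V)\le I(W;Q|E,Q_{\mathcal C},\mathbf t)\le I(W;Q|E,Q_{\mathcal C})+H(\mathbf t)=H(\mathbf t).
\]
Thus
\begin{equation}\label{eq:c}
H(X_E|U,Z,A_{\mathcal C})\ge H(X_E|E,V)-H(\mathbf t).
\end{equation}

For $k\in[1:P]$ define
\[
\Omega_k=(W,Q_{\mathcal C},\mathbf t,(e_j)_{j<k}),\qquad B_k=(V,(e_j,X_{e_j})_{j<k}),\qquad \gamma_k=I(e_k;\Omega_k).
\]
By privacy, $E$ is independent of $(W,Q_{\mathcal C})$. Hence $\sum_k\gamma_k=I(E;W,Q_{\mathcal C},\mathbf t)\le H(\mathbf t)$. As $B_k$ is a function of $\Omega_k$, the chain rule gives
\begin{align}
H(X_E|E,V)&\ge H(E,X_E|V)-H(E)\nonumber\\
&=\sum_k\big[H(X_{e_k}|e_k,B_k)-I(e_k;B_k)\big]\ge\sum_kH(X_{e_k}|e_k,B_k)-H(\mathbf t).\label{eq:d}
\end{align}

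Finally we replace $e_k$ by a uniform pair $e$ independent of everything else. Let $p_k$ be the conditional distribution of $X_{e_k}$ given $(e_k,B_k)$, defined arbitrarily on null events, and let
\[
\psi(e',\Omega_k)=-\log\big[(1-\eta)\,p_k(X_{e'}|e',B_k)+\eta/\Lambda\big]\in[0,\log(\Lambda/\eta)].
\]
The variable $B_k$ is also a function of $(Y,Z)$. Cross entropy is at least entropy, so $h\le H(X_e|e,B_k)\le\E\psi(e,\Omega_k)$. The divergence of the distribution of $(e_k,\Omega_k)$ from that of $(e,\Omega_k)$ is $\gamma_k$. By Pinsker's inequality,
\[
h\le\E\psi(e_k,\Omega_k)+\sqrt{\gamma_k}\log(\Lambda/\eta)\le H(X_{e_k}|e_k,B_k)+2\eta+\sqrt{\gamma_k}\log(\Lambda/\eta).
\]
Sum over $k$, use $\sum_k\sqrt{\gamma_k}\le\sqrt{PH(\mathbf t)}$, and combine with \eqref{eq:a}--\eqref{eq:d}.
\end{proof}

We need a level vector for which $H(Z|Y)$ is small and $h$ is large. For $\alpha\in[\eta,1]$, call $\mathbf t$ \emph{$\alpha$-maximal} if it maximizes
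\[
\Phi(\mathbf t)=\alpha KL\,\E\bar t-H(Z(\mathbf t)|Y).
\]
This is a continuous function of the conditional distribution of $\mathbf t$ given the finite variable $(\hat W,Y)$. Hence a maximizer exists.

\begin{lemma}\label{lem:max}
Let $\mathbf t$ be $\alpha$-maximal.

(i) $H(Z|Y)\le\alpha KL\,\E\bar t$.

(ii) Let $R$ be a random set of at most $m$ indices. Suppose that $(Y,Z,R,\hat W_R)$ determines, for each $u$ with $t_u\le b-g$, a list of at most $2^{(\alpha-\eta/2)gL}$ cells of level $t_u+g$. Let $J$ be the set of those $u$ for which $W_u$ lies in a cell of its list. Then $\E|J|=O(\eta K)$.
\end{lemma}

\begin{proof}
Part (i) is the inequality $\Phi(\mathbf t)\ge\Phi(\mathbf 0)=0$. For (ii), obtain $\mathbf t'$ by adding $g$ to $t_u$ for each $u\in J$. Given $(Y,Z)$, we can describe $Z(\mathbf t')$ by $R$, $\hat W_R$, $J$, and a position in the list of each $u\in J$. So
\[
H(Z(\mathbf t')|Y)\le H(Z|Y)+2K+mbL+(\alpha-\eta/2)gL\,\E|J|.
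\]
Now $\Phi(\mathbf t')\le\Phi(\mathbf t)$ gives $\frac12\eta gL\,\E|J|\le2K+mbL$. By~\eqref{eq:par}, $\E|J|\le8\eta^{-2}(2\eta^4+2\eta^3)K$.
\end{proof}

The next two lemmas produce such lists. For $w_1,\dots,w_\ell\in\mathcal W$ and $x$ uniform on $\mathcal W$, let
\[
H_\infty(w_{1:\ell})=-\log\max_y\Pr\{(z(w_i,x))_{i\le\ell}=y\}.
\]

\begin{lemma}\label{lem:code}
Assume the setting of Theorem~\ref{th:field} or~\ref{th:real}, and let $x_1,\dots,x_m$ be independent and uniform on $\mathcal W$. With probability at least $1-\eta$, the following holds for all $w_1,\dots,w_\ell\in\mathcal W$ and all distributions $\pi_1,\dots,\pi_m$ on the values of $z$:
\[
\sum_{i=1}^\ell\frac1m\sum_{j=1}^m\log\frac1{\pi_j(z(w_i,x_j))}\ \ge\ H_\infty(w_{1:\ell})-32\eta b\ell .
\]
\end{lemma}

\begin{proof}
For a sequence $y$ of length $\ell$ let $F(y)=\max_\pi\prod_i\pi(y_i)$. The maximum is attained by the empirical distribution of $y$. So the sequences of any one type contribute at most $1$ to $\sum_yF(y)$, and this sum is at most $\Theta=\binom{\ell+\Lambda}{\Lambda}$.

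Fix $w_{1:\ell}$ and put $F_j=F((z(w_i,x_j))_{i\le\ell})$. The $F_j$ are independent, with $\E F_j\le\Theta\,2^{-H_\infty(w_{1:\ell})}$. Apply Markov's inequality and a union bound over the $2^{bL\ell}$ tuples. With probability at least $1-\eta$, every tuple satisfies
\[
\frac1m\sum_j\log F_j\le-H_\infty(w_{1:\ell})+\log\Theta+\frac{bL\ell+\log(1/\eta)}m .
\]
The last term is at most $2\eta b\ell$. Also $\Lambda\le\eta^4L\le100\eta^2\ell\le\ell$, so
\[
\log\Theta\le\Lambda\log\big(e(1+\ell/\Lambda)\big)\le3\sqrt{\Lambda\ell}\le30\eta\ell .
\]
Since $b\ge1$ and $\prod_i\pi_j(z(w_i,x_j))\le F_j$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\mathcal L\subseteq\mathcal W$, and let $t\le b-g$ be a level. At least one of the following holds.

(a) Some $w_1,\dots,w_\ell\in\mathcal L$ satisfy $H_\infty(w_{1:\ell})\ge\ell(b-t-\eta b)$.

(b) $\mathcal L$ meets at most $2^{\eta gL/2}$ cells of level $t+g$.
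\end{lemma}

\begin{proof}
In the field model $t=0$. If $\mathcal L$ contains $\ell$ linearly independent vectors, they have $H_\infty=\ell b$. Otherwise $|\mathcal L|\le q^\ell\le2^{\eta bL/2}$.

In the real model, recall that $\eta^2b\ge64$. Put $t'=t+g$ and $\rho=2^{-t'}\sqrt L$, the diameter of a cell of level $t'$. Choose $w_1,w_2,\ldots\in\mathcal L$ greedily, each at distance more than $\rho$ from the linear span of the earlier ones.

{\bf Case (I):} The process produces $\ell$ vectors. Let $\mathbf M x=(2^b\ip{w_i}x/\sqrt L)_{i\le\ell}$. By Gram--Schmidt, $\mathbf M$ is an orthogonal projection followed by a triangular map whose diagonal entries exceed $2^{b-t'}$. Let $x$ be uniform on $\mathcal W$, and let $\xi$ be independent and uniform on the centered cube of side $2^{-b}$. Then $x+\xi$ is uniform on the unit cube. By Ball's theorem, $\mathbf M(x+\xi)$ has density at most $(\sqrt2\,2^{t'-b})^\ell$.

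Since $\|w_i\|^2\le L/4$, we have $\E\|\mathbf M\xi\|^2\le\ell/48$. So $\|\mathbf M\xi\|\le\sqrt\ell$ with probability at least $1/2$. If this holds and $\lfloor\mathbf Mx\rfloor=y$, then $\mathbf M(x+\xi)$ lies within $2\sqrt\ell$ of $y$. Hence
\[
\Pr\{\lfloor\mathbf Mx\rfloor=y\}\le2\,\big(8.28\sqrt2\;2^{t'-b}\big)^\ell\le2^{-\ell(b-t'-5)} .
\]
As $g+5\le\eta b$, (a) holds.

{\bf Case (II):} The process stops earlier. Then $\mathcal L$ lies within $\rho$ of the ball of radius $\sqrt L/2$ in a subspace of dimension less than $\ell$. That ball is covered by $(1+\sqrt L/\rho)^\ell\le2^{2b\ell}$ balls of radius $\rho$. So $\mathcal L$ is covered by as many balls of radius $2\rho$. The cells of level $t'$ that meet one of these lie in a ball of radius $3\rho$. By volume, there are at most $(3\cdot4.14)^L\le2^{4L}$ of them. Finally,
\[
2b\ell+4L\le\Big(\frac1{25}+\frac1{16}\Big)\eta^2bL\le\frac{\eta gL}2,
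\]
so (b) holds.
\end{proof}

We can now show that a maximal level vector accounts for what the user knows about fresh inner products.

\begin{lemma}\label{lem:fresh}
In the setting of Theorem~\ref{th:field} or~\ref{th:real}, an $\eta$-maximal level vector satisfies $h\ge b-\E\bar t-O(\eta b)$.
\end{lemma}

\begin{proof}
Let $\pi_{uv}$ be the conditional distribution of $X_{uv}$ given $(Y,Z)$. Let $R$ be a uniform $m$-subset of $[1:K]$, independent of $(W,Y,Z)$. Define
\[
\lambda_u(w)=\frac1m\sum_{v\in R}\log\frac1{\pi_{uv}(z(w,\hat W_v))},\qquad
\mathcal L_u=\{w\in\mathcal W:\lambda_u(w)<b-t_u-33\eta b\}.
\]
Each $v$ lies in $R$ with probability $m/K$, so $h=\frac1K\sum_u\E\lambda_u(\hat W_u)$.

The points $\hat W_v$, $v\in R$, are independent and uniform. Let $\mathcal G$ be the event that they satisfy the conclusion of Lemma~\ref{lem:code}, so $\Pr\{\mathcal G\}\ge1-\eta$. That conclusion holds for all distributions at once. It therefore applies to the $\pi_{uv}$, although they depend on the data.

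If $t_u>b-g$, then $b-t_u\le\eta b$ and $\mathcal L_u$ is empty. If $t_u\le b-g$ and $\mathcal G$ occurs, then alternative (a) of Lemma~\ref{lem:spread} fails for $\mathcal L_u$. Indeed, it would give $\sum_i\lambda_u(w_i)<H_\infty(w_{1:\ell})-32\eta b\ell$. So $\mathcal L_u$ meets at most $2^{\eta gL/2}$ cells of level $t_u+g$.

Use these cells as the lists in Lemma~\ref{lem:max}(ii), with empty lists when $\mathcal G$ fails. They are determined by $(Y,Z,R,\hat W_R)$. Adding the probability that $\mathcal G$ fails, we get $\frac1K\sum_u\Pr\{\hat W_u\in\mathcal L_u\}=O(\eta)$. Since $\lambda_u\ge0$,
\[
\lambda_u(\hat W_u)\ge b-t_u-33\eta b-b\,\mathbf 1\{\hat W_u\in\mathcal L_u\}.
\]
Taking expectations and averaging over $u$ completes the proof.
\end{proof}

For unrestricted $q$ there are too many types for Lemma~\ref{lem:code}. We reach the same conclusion by another argument, with a larger $\alpha$.

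\begin{lemma}\label{lem:allq}
In the setting of Theorem~\ref{th:allq}, a $(\frac12+2\eta)$-maximal level vector satisfies $h\ge b-\E\bar t-O(\eta b)$.
\end{lemma}

\begin{proof}
Let $S=\{u:t_u=b\}$ and $s=|S|/K$, so $\bar t=bs$. Let $v_1,\dots,v_m$ be uniform indices, independent of each other and of everything else. Put $R_j=\{v_1,\dots,v_j\}$ and $\Gamma_j=(Y,Z,R_j,W_{R_j})$. For each $u$,
\[
\sum_{j=0}^{m-1}\frac1K\sum_vI(W_u;W_v|\Gamma_j)=H(W_u|\Gamma_0)-H(W_u|\Gamma_m)\le bL .
\]
So for some $j$, the variable $\Gamma=\Gamma_j$ satisfies
\begin{equation}\label{eq:pin}
\frac1{K^2}\sum_{u,v}I(W_u;W_v|\Gamma)\le\eta b .
\end{equation}
Let $\mu_u$ be the distribution of $W_u$ given $\Gamma$. Call $w$ \emph{heavy} for $u$ if $\mu_u(w)>q^{-(1/2+\eta)L}$, and \emph{light} otherwise. Let $p_u$ be the total $\mu_u$-mass of the heavy points. There are at most $q^{(1/2+\eta)L}$ of them, so Lemma~\ref{lem:max}(ii) gives
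\begin{equation}\label{eq:heavy}
\E\sum_{u\notin S}p_u=O(\eta K).
\end{equation}
Fix the value of $\Gamma$. Under this conditioning, let $H_{uv}$ be the entropy of $X_{uv}$ and let $I_{uv}$ be the mutual information between $W_u$ and $W_v$.

{\bf Case (I):} $u,v\notin S$. Let $\mu'_u,\mu'_v$ be the restrictions of $\mu_u,\mu_v$ to light points, and let $\sigma=(1-p_u)(1-p_v)$. For a nontrivial additive character $\chi$, the matrix $(\chi(\ip wx))_{w,x}$ has operator norm $q^{L/2}$. Therefore
\[
\Big|\sum_{w,x}\mu'_u(w)\mu'_v(x)\chi(\ip wx)\Big|\le q^{L/2}\|\mu'_u\|_2\|\mu'_v\|_2\le q^{-\eta L}.
\]
By Fourier inversion, each value of $\ip wx$ has mass at most $\sigma/q+q^{-\eta L}$ under $\mu'_u\times\mu'_v$.

Let $\pi$ be the conditional distribution of $X_{uv}$. Put $f(w,x)=q\,\pi(\ip wx)$ if both points are light, and $f(w,x)=1$ otherwise. The mean of $f$ under $\mu_u\times\mu_v$ is at most $1+q^{1-\eta L}\le2^\eta$. By the Donsker--Varadhan inequality, with expectations under the conditional joint distribution,
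\begin{equation}\label{eq:I}
b-H_{uv}=\E\log\big(q\pi(X_{uv})\big)\le\E\log f+b(p_u+p_v)\le I_{uv}+\eta+b(p_u+p_v).
\end{equation}

{\bf Case (II):} $u\notin S$ and $v\in S$. The files indexed by $S$ are known. Remove from $S$, as long as possible, disjoint sets $\mathcal I$ that index more than $(1-\eta)L$ linearly independent files. Let $S_0$ be what remains. For each such $\mathcal I$, the values $(X_{uv})_{v\in\mathcal I}$ leave at most $q^{\eta L}$ possibilities for $W_u$. Also $H(\mu_u)\ge(1-p_u)bL/2$. Hence
\[
\sum_{v\in\mathcal I}H_{uv}\ge bL\big(\tfrac12-p_u-\eta\big).
\]
The left side is nonnegative and $|\mathcal I|\le L$, so we may replace $L$ by $|\mathcal I|$. Summing over the removed sets gives
\begin{equation}\label{eq:II}
\sum_{v\in S}H_{uv}\ge b\big(\tfrac12|S|-|S_0|-K(p_u+\eta)\big).
\end{equation}

We now average over $\Gamma$. The files indexed by $S_0$ span a subspace of dimension at most $(1-\eta)L$. The probability that some such subspace contains at least $\eta K$ files is at most $q^{L^2}2^Kq^{-\eta^2LK}\le\eta$, by~\eqref{eq:par}. Thus $\E|S_0|\le2\eta K$. Since $X_{uv}=X_{vu}$, the pairs of Case (II) count twice. Combining \eqref{eq:pin}--\eqref{eq:II},
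\[
h\ge\frac1{K^2}\sum_{u,v}\E H_{uv}\ge b\,\E\big[(1-s)^2+s(1-s)\big]-O(\eta b)=b-\E\bar t-O(\eta b).\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{th:field}--\ref{th:real}}

\emph{Achievability:} In the field model, one server can send the dataset with $KL$ symbols. For the other bound we use the standard scheme of rate $1-T/N$~\cite{SRR,FGHK}.

Let $\nu=\lceil\log_qN\rceil$. Fix distinct $a_1,\dots,a_N\in\F_{q^\nu}$ and a basis $\beta_1,\dots,\beta_\nu$ of $\F_{q^\nu}$ over $\F_q$. Split the request, with padding, into groups of $\nu(N-T)$ pairs. Write one group as $(p_{ji})$, with $j\in[1:N-T]$ and $i\in[1:\nu]$. Let $\mathbf 1_p\in\F_{q^\nu}^{\mathcal T}$ be the unit vector of the pair $p$. Draw independent uniform $\mathbf r_0,\dots,\mathbf r_{T-1}\in\F_{q^\nu}^{\mathcal T}$, and put
\[
\mathbf f(y)=\sum_{k=0}^{T-1}\mathbf r_k\,y^k+\sum_{j=1}^{N-T}y^{T+j-1}\sum_{i=1}^\nu\beta_i\mathbf 1_{p_{ji}} .
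\]
Server $n$ receives $\mathbf f(a_n)$ and returns the linear combination of all inner products with these coefficients. Any $T$ queries are jointly uniform. Interpolation gives $\sum_i\beta_iX_{p_{ji}}$ for each $j$, and hence each $X_{p_{ji}}$. Using fresh randomness for each group, the download is at most $cP+N\nu$ symbols.

In the real model, $\ip{W_u}{W_v}-\ip{\hat W_u}{\hat W_v}$ is a sum of $L$ independent terms, each of absolute value at most $2^{-b-1}$. Its mean is a known constant, and
\begin{equation}\label{eq:var}
\operatorname{Var}\Big[\big(\ip{W_u}{W_v}-\ip{\hat W_u}{\hat W_v}\big)/\sqrt L\Big]\le4^{-b}/4 .
\end{equation}
So it suffices to download $\hat W$, which takes $bKL$ bits.

Alternatively, center each $\ip{W_u}{W_v}/\sqrt L$, clip it to $[-b,b]$, and round it to the nearest multiple of $2^{-b}$. By Hoeffding's inequality, the centered value exceeds $y$ in absolute value with probability at most $2e^{-8y^2}$. The mean squared error is therefore at most $(e^{-8b^2}+4^{-b})/4\le4^{-b}$. There are at most $3b\,2^b$ rounded values. Embed them in the field with $2^{b+\lceil\log(3bN)\rceil}$ elements and use the scheme above with $\nu=1$.

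\emph{Converse:} Let $\kappa=1$ and $\alpha=\eta$ for Theorems~\ref{th:field} and~\ref{th:real}. Let $\kappa=\frac12$ and $\alpha=\frac12+2\eta$ for Theorem~\ref{th:allq}. Take an $\alpha$-maximal level vector, and suppose first that $cP\le\kappa KL$.

We claim that $\varepsilon=O(\eta bKL)$ in Lemma~\ref{lem:priv}. In the field model $\Delta=0$, $H(\mathbf t)\le K$ and $c\le\eta^4L$. Hence $cH(\mathbf t)\le\eta^4KL$, and
\[
c\sqrt{PH(\mathbf t)}\log(\Lambda/\eta)\le\eta^2KL\big(b+\log(1/\eta)\big)=O(\eta bKL).
\]
In the real model $H(\mathbf t)\le K\log\Lambda$ and $c\le\eta^4L/\Lambda$. Hence again $cH(\mathbf t)\le\eta^4KL$, and
\[
c\sqrt{PH(\mathbf t)}\log(\Lambda/\eta)\le\eta^2KL\sqrt{\frac{\log\Lambda}\Lambda}\,\log(\Lambda/\eta)=O(\eta KL).
\]
Moreover, by correctness and~\eqref{eq:var}, the user can compute an integer whose mean distance from $X_{e_k}$ is at most $3$. Comparing the difference with the distribution $\frac132^{-|i|}$ on the integers gives $\Delta\le(3+\log3)P\le\eta bP$. This proves the claim.

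Lemma~\ref{lem:priv}, Lemma~\ref{lem:max}(i), and Lemma~\ref{lem:fresh} or~\ref{lem:allq} now give
\begin{align}
D&\ge(1-\alpha)KL\,\E\bar t+cP(b-\E\bar t)-O(\eta bKL)\nonumber\\
&\ge cPb+(\kappa KL-cP)\,\E\bar t-O(\eta bKL)\nonumber\\
&\ge cPb-O(\eta bKL).\label{eq:final}
\end{align}

It remains to make the error multiplicative and to treat all $P$. Running a scheme $k$ times independently, with padding, gives a private scheme for any number $P'\le kP$ of pairs, with download $kD$.

If $cP\le\kappa KL$, take $k=\lfloor\kappa KL/(cP)\rfloor$ and $P'=kP$. Then $\kappa KL/2\le cP'\le\kappa KL$. Applying~\eqref{eq:final} to the repeated scheme gives $kD\ge(1-O(\eta))\,ckPb$.

If $cP>\kappa KL$, take $k=1$ and $P'=\lfloor\kappa KL/c\rfloor$. Then $cP'\ge\kappa KL-c$, and~\eqref{eq:final} gives $D\ge(1-O(\eta))\,\kappa KLb$.

In both cases $D\ge(1-O(\eta))\,b\min\{\kappa KL,cP\}$, which proves the three theorems. \hfill$\blacksquare$

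\subsection{Proof of Corollaries~\ref{cor:sparse} and~\ref{cor:gap}}

In the field model, $D^*$ is nondecreasing in $L$. To see this, take a scheme for length $L$ and let $L'\le L$. Fix the last $L-L'$ coordinates of all files at values that minimize the conditional download. This minimum is at most $D$, and the inner products change only by known constants. So we obtain a scheme for length $L'$.

For Corollary~\ref{cor:sparse}, take $L'=\min\{L,\lceil cP/K+\sqrt K\rceil\}$. Then $L'\to\infty$, $L'/K\to0$, and $\min\{KL',cP\}=\min\{KL,cP\}$. Apply the lower bound of Theorem~\ref{th:field} with $L'$ and its upper bound with $L$.

For Corollary~\ref{cor:gap}, the value of~\eqref{eq:chainmax} is $\frac32P\log q$ when $P=KL/2$, and $\frac{15}8P\log q$ when $P=KL/4$. Theorems~\ref{th:field} and~\ref{th:allq}, respectively, give $D^*\ge(2-o(1))P\log q$. \hfill$\blacksquare$

\begin{thebibliography}{99}

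\bibitem{MMM} M.~H. Mousavi, M.~A. Maddah-Ali, and M.~Mirmohseni, ``Private inner product retrieval for distributed machine learning,'' arXiv:1902.06319, 2019.

\bibitem{CGKS} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{SJT} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{BU} K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.

\bibitem{SJC} H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, 2019.

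\bibitem{MM} M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' arXiv:1711.04677, 2017.

\bibitem{YLR} Y.~Yakimenka, H.-Y. Lin, and E.~Rosnes, ``On the capacity of private monomial computation,'' arXiv:2001.06320, 2020.

\bibitem{Gholami} A.~Gholami, K.~Wan, T.~Jahani-Nezhad, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental limits of multi-message private computation,'' arXiv:2305.05332, 2023.

\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The asymptotic capacity of private search,'' arXiv:1801.05768, 2018.

\bibitem{OLRK} S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``On the capacity of private nonlinear computation for replicated databases,'' in \emph{Proc. IEEE ITW}, 2019; arXiv:2307.01772.

\bibitem{IH} M.~Issa and A.~Heidarzadeh, ``Private structured-subset retrieval,'' arXiv:2605.05160, 2026.

\bibitem{ZP} V.~V. Zyablov and M.~S. Pinsker, ``List concatenated decoding,'' \emph{Probl. Peredachi Inf.}, vol.~17, no.~4, 1981.

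\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman, ``Rectangles are nonnegative juntas,'' \emph{SIAM J. Comput.}, vol.~45, no.~5, 2016.

\bibitem{CG} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, no.~2, 1988.

\bibitem{Montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, 2008.

\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. ACM-SIAM SODA}, 2012.

\bibitem{AK} N.~Alon and B.~Klartag, ``Optimal compression of approximate inner products and dimension reduction,'' arXiv:1610.00239, 2016.

\bibitem{MZ} C.~Mao and S.~Zhang, ``Impossibility of latent inner product recovery via rate distortion,'' arXiv:2407.11932, 2024.

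\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Ball} K.~Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376. Springer, 1989.

\bibitem{SRR} N.~B. Shah, K.~V. Rashmi, and K.~Ramchandran, ``One extra bit of download ensures perfectly private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2014.

\bibitem{FGHK} R.~Freij-Hollanti, O.~W. Gnilke, C.~Hollanti, and D.~A. Karpuk, ``Private information retrieval from coded databases with colluding servers,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, no.~1, 2017.

\end{thebibliography}

\end{document}
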